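# Tight Work Bounds for Relaxed Belief Propagation on Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Residual belief propagation can be parallelized by running it on a relaxed priority scheduler, at the price of some wasted updates. On single-source trees with $n$ nodes and height $H$, Aksenov, Alistarh and Korhonen showed that a $q$-relaxed scheduler needs $n+O(Hq^2)$ updates when residuals decrease uniformly with depth. They also showed that an adversarial scheduler can force $\Omega(qn)$ updates on other trees of height $o(n)$.

We prove that this bad case cannot occur for the Multiqueue, the scheduler used in their implementation. With $p$ queues, it performs at most $(3/2+\varepsilon)n+O_\varepsilon(p(H+\log n))$ updates with high probability on every single-source tree, for all factors and tie-breaking rules. This is tight up to a constant factor on every instance, and the coefficient $3/2$ cannot be lowered in this generality. In the uniform case we reduce the overhead from $O(Hp^2\log^2p)$ to $O(Hp\log p)$. We also determine the adversarial worst case exactly for all $n$, $H$ and $q$, and extend the Multiqueue bound to several sources and to erasure decoding on graphs with cycles.

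## 1 Introduction

Belief propagation is a standard method for inference on graphical models, and its cost depends heavily on the order of its message updates. *Residual* belief propagation [5] always updates the message that would change the most. This requires a global priority queue, which limits parallel performance.

Aksenov, Alistarh and Korhonen [1] removed this bottleneck with a *Multiqueue* [11]. It spreads the messages at random over $p$ ordinary priority queues, and each step serves the better of two random queues. In their experiments, this relaxation costs only a few percent in additional updates.

**Relaxation on trees.** Their main analytic result [1, Lemma 2] concerns trees in which all new information starts at the root. It replaces the Multiqueue by an adversary that may return any of the top $q$ messages, subject to a fairness condition. In the *good case*, residuals decrease from level to level and $n+O(Hq^2)$ updates suffice. In the *bad case*, the adversary forces $\Omega(qn)$ updates on a tree of height $o(n)$, which cancels the parallel speedup.

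This leaves open whether the Multiqueue itself has a bad case. Moreover, the good case is transferred to the Multiqueue by setting $q=O(p\log p)$, and the rank guarantee behind this choice was proved only for restricted operation sequences (Section 2.3).

**Our contributions.** We analyze the Multiqueue directly, without assuming any rank or fairness guarantee, and we settle the adversarial model.

- **Every tree is a good case for the Multiqueue.** On every single-source tree, the expected number of updates is $\Theta(n+p(H+\log n))$. The coefficient of $n$ in the upper bound is $3/2+\varepsilon$, and $3/2$ is optimal when ties may be broken arbitrarily (Theorem 4). The general bound available from the model of [1] is $O(np\log p)$.
- **The overhead in the good case is nearly linear in $p$.** We prove the bound $n+O(Hp\log p)$, which is $n+O(Hq)$ in the notation of [1]. The edge factors need not be identical (Theorem 4).
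- **The adversarial worst case has a closed form.** Over all trees with $n$ nodes and height at most $H$, the maximum number of wasted updates is exactly $(q-1)\bigl(\min\{n,\binom{H+q-1}{q-1}\}-1\bigr)$ (Theorem 5).
- **The analysis extends beyond single-source trees.** It covers several sources, and erasure decoding on arbitrary Tanner graphs (Theorem 7).

## 2 Preliminaries and Related Work

### 2.1 Residual belief propagation

A pairwise Markov random field on a graph $G=(V,E)$ has nonnegative node factors $\psi_i$ and edge factors $\psi_{ij}$. Belief propagation stores a probability vector $\mu_{i\to j}$ for each direction of each edge. The *lookahead value* of this message is the probability vector

$$\mu'_{i\to j}(x_j)\propto\sum_{x_i}\psi_i(x_i)\psi_{ij}(x_i,x_j)\prod_{k\in N(i)\setminus\{j\}}\mu_{k\to i}(x_i),$$

which we assume is well defined. The messages in the product are the *inputs* of $\mu_{i\to j}$. An update replaces a message by its lookahead value.

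The priority of a message is its *residual* $\|\mu'_{i\to j}-\mu_{i\to j}\|$, in any fixed norm. A message is *active* if its residual is positive. Updating an active message is *useful*. Any other update changes nothing and is *wasted*. We write $T$ for the number of updates until no message is active. As in [1], executions are sequential, and we call each update a *step*.

### 2.2 Schedulers

**Adversarial schedulers.** We use the analytical model of [1, Section 4], which follows [3]. Messages are ranked by priority, with ties broken in a fixed order. A *$q$-relaxed scheduler* always returns one of the top $q$ messages. Once a message is ranked first, one of the next $q$ steps must return it.

**Multiqueue.** There are $p\ge2$ queues. Each active message has an *entry* in one of them, chosen independently and uniformly at insertion. When the lookahead value of a message changes, its old entry, if any, is withdrawn. A new entry is inserted if the message is active.

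A step samples two queue indices independently and uniformly. If both queues are empty, we count a wasted update. Otherwise, an entry of highest priority in the sampled queues is removed and its message is updated. Unless stated otherwise, ties may be broken by any rule depending on the history. Storing inactive messages at priority zero would not change the count, since they are returned only when both sampled queues lack an active message.

### 2.3 Earlier analyses

**Rank guarantees.** Alistarh, Kopinsky, Li and Nadiradze [2] proved that the Multiqueue has expected rank $O(p)$ and expected maximum rank $O(p\log p)$. They assume that deletions see neither empty queues nor out-of-order insertions. Both can occur in belief propagation. Walzer and Williams [12] found the exact stationary distribution of the process with deletions only. We use their distribution in Appendix A.

**Tree search.** The closest precursor of our general bound is due to Karp and Zhang [6]. In their branch-and-bound algorithm, tasks go to random queues and *every* queue is served once per synchronous round. They obtain $O(n/p+H)$ rounds for sufficiently large instances. Ranade [9] gave a simpler analysis by delay sequences; see also Liu, Aiello and Bhatt [7]. The idea of charging delay to one root-to-leaf path comes from this line of work. The additional difficulty in the Multiqueue is that service depends on priorities, so a queue may be served with probability only $1/p^2$ per step.

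Williams and Sanders [13, Section 5] use a path argument to bound the extra work of branch-and-bound by the height times the expected delay of an entry. Their $O(p)$ estimate of this delay assumes that entries remain uniformly distributed over the queues, which they note is not true in general. Our bounds make no such assumption.

## 3 Wasted Steps in the Multiqueue

Our starting point is that a queue can be starved only while few queues are empty, and at such times few steps are wasted. We express this with an exponential potential, a standard tool in load balancing [2, 8].

Let $Q_i$ be the number of entries in queue $i$. For $0<\eta\le1/2$, put

$$z=1+\eta,\qquad \beta=1+\frac2p\Bigl(1-\frac1z\Bigr).$$

**Lemma 1.** *Fix the history before a step. Let $w$ be the indicator that the step is wasted, and let $Q_i'$ be the load of queue $i$ after the removal, before any new insertions. Then*

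$$\mathbb E\bigl[\beta^wz^{Q_i'}\bigr]\le z^{Q_i}\quad\text{if }Q_i\ge1,\qquad\qquad \mathbb E\bigl[\beta^w(z^{Q_i'}-1)\bigr]\le z^{Q_i}-1\quad\text{always}.$$

*Proof.* Let $\phi$ be the fraction of empty queues, so the step is wasted with probability $\phi^2$. Suppose $Q_i\ge1$. Queue $i$ is served whenever it is sampled together with an empty queue, which has probability $2\phi/p$. Serving queue $i$ and wasting the step are disjoint events, so

$$\mathbb E\bigl[\beta^wz^{Q_i'-Q_i}\bigr]\le1+\phi^2(\beta-1)-\frac{2\phi}p\Bigl(1-\frac1z\Bigr)=1-(\beta-1)(\phi-\phi^2)\le1.$$

This proves the first inequality. The second follows by subtracting $\mathbb E[\beta^w]\ge1$ when $Q_i\ge1$. When $Q_i=0$, both of its sides vanish. ∎

**Marked entries.** Consider any client that starts from an empty Multiqueue and chooses its operations adaptively: insertions, withdrawals and steps. The client may *mark* an entry at insertion, before its queue is drawn. At any time, let $I$ be the number of insertions so far and $I^*$ the number of marked ones. Let $W^*$ count the wasted steps at whose start a marked entry was present.

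**Lemma 2.** *Let $0<\varepsilon\le1$ and $0<\delta<1$. With probability at least $1-\delta$, at all times*

$$W^*\le\Bigl(\frac12+\varepsilon\Bigr)I+\frac{2p}\varepsilon\Bigl(I^*\ln\frac6\varepsilon+\ln\frac1\delta\Bigr).$$

*Proof.* Take $\eta=\varepsilon/2$ and $\alpha=1+\eta(1+\eta)/p$. Write $\kappa(v)$ for the queue of an entry $v$, and define

$$X=\max\Bigl\{1,\sum_{v\text{ marked and present}}z^{Q_{\kappa(v)}}\Bigr\},\qquad Y=\frac1p\sum_{i=1}^p(z^{Q_i}-1),\qquad \Phi=X+\eta Y\ge1.$$

The term $X$ follows the queues that currently hold marked entries. The term $Y$ pays for the backlog that the next marked entry will find. We claim that

$$Z=\Phi\,\beta^{W^*}\alpha^{-I}(3/\eta)^{-I^*}$$

is a supermartingale. We check each operation, using primes for the values after it.

- *Withdrawal.* Neither $X$ nor $Y$ increases.

- *Step with no marked entry present.* Here $X$ and $W^*$ are unchanged, and $Y$ does not increase.

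- *Step with a marked entry present.* Summing over the marked entries present before the step, we have $X=\sum_vz^{Q_{\kappa(v)}}$ and $X'\le\sum_vz^{Q'_{\kappa(v)}}$. All these queues are nonempty before the step. Lemma 1, applied to each term of $X$ and $Y$, gives $\mathbb E[\beta^w\Phi']\le\Phi$.

- *Unmarked insertion.* Each $z^{Q_i}$ is multiplied by $z$ with probability $1/p$. Hence $\mathbb EX'\le(1+\eta/p)X$ and $\mathbb EY'=Y+(\eta/p)(Y+1)$. It follows that
$$\mathbb E\Phi'\le(1+\eta/p)\Phi+\eta^2/p\le\alpha\Phi.$$

- *Marked insertion.* Compared with the previous case, $X'$ gains at most one more term, whose expectation is $z(Y+1)$. Since $\eta(Y+1)\le\Phi$, we get
$$\mathbb E\Phi'\le(\alpha+2/\eta)\Phi\le(3/\eta)\alpha\Phi.$$

Thus $Z$ is a nonnegative supermartingale starting at $1$. By Ville's maximal inequality, it stays below $1/\delta$ with probability at least $1-\delta$. On that event, $\Phi\ge1$ gives

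$$W^*\ln\beta\le\frac{\eta(1+\eta)}pI+I^*\ln\frac3\eta+\ln\frac1\delta.$$

Since $p\ge2$ and $\eta\le1/2$,

$$\frac1{\ln\beta}\le\frac\beta{\beta-1}\le\frac{(1+2\eta)p}{2\eta}\le\frac p\eta,\qquad \frac{(1+\eta)(1+2\eta)}2\le\frac12+2\eta.$$

Substituting $\eta=\varepsilon/2$ completes the proof. ∎

**Runs without insertions.** We need two more facts for entries ranked in a fixed total order. The first is *monotonicity*. Start two runs from sets of entries $A\subseteq B$, using the same queue assignments and samples, and make no insertions. Then the inclusion persists. Indeed, if the entry removed from $B$ belongs to $A$, it is also the best entry of $A$ in the sampled queues.

The second fact is proved in Appendix A. Its overhead does not depend on the number of entries.

**Lemma 3.** *Insert $k$ entries, ranked in a fixed total order, into an empty Multiqueue. Let $S_k$ be the number of steps needed to remove them all. For every $x\ge0$,*

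$$\Pr\bigl[S_k>k+20p\ln(3p)+9px\bigr]\le e^{-x}.$$

## 4 Relaxed Belief Propagation on Single-Source Trees

**Analytical model.** Following [1], let $G$ be a rooted tree in which only messages leaving the root may be active initially. Messages directed toward the root then never change. A downward message that does not leave the root has just one input that can change, its *parent*.

Consequently, each message becomes active at most once, either initially or at the useful update of its parent. Its residual then stays fixed until its own update, and this value does not depend on the schedule. The messages that ever become active form a subtree containing the root. We let $n\ge2$ and $H$ denote the number of nodes and the height of this subtree. Every execution makes exactly $n-1$ useful updates. Our upper bounds remain valid with the size and height of $G$ in place of $n$ and $H$.

Suppose now that ties are broken in a fixed order, so that the $n-1$ messages are totally ordered by their residuals at activation. We call the instance *$L$-layered* if this order, from highest to lowest, can be cut into $L$ consecutive blocks with every parent in an earlier block than its children.

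The proof of the good case in [1] rests on residuals decreasing from level to level, which gives $L=H$. More generally, suppose every residual is at most $\theta<1$ times that of its parent. Grouping residuals by powers of $\theta$, in the manner of the shortest-path analysis of [3], gives $L\le1+\log_{1/\theta}(r_{\max}/r_{\min})$. Here $r_{\max}$ and $r_{\min}$ are the extreme residuals at activation.

Our main result is the following.

**Theorem 4.** *Run residual belief propagation on a single-source tree using a Multiqueue with $p\ge2$ queues. Let $0<\varepsilon\le1$ and $0<\delta<1$.*

- ***General case: arbitrary factors.*** *With probability at least $1-\delta$,*
$$T\le\Bigl(\frac32+\varepsilon\Bigr)n+\frac{2p}\varepsilon\Bigl(H\ln\frac6\varepsilon+\ln\frac n\delta\Bigr).$$
*Moreover, $\mathbb ET=\Theta(n+p(H+\log n))$ on every instance, with absolute constants.*

- ***Layered case: additive overhead.*** *If the instance is $L$-layered, then $\mathbb ET\le n+27pL\ln(3p)$. With probability at least $1-\delta$,*
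$$T\le n+27pL\ln(3p)+18p\ln(1/\delta).$$

- ***Extremal case: a starved queue.*** *For each fixed $p$, there are instances with $H=1$ and a tie-breaking rule for which $\mathbb ET\ge\frac32(1-\frac1p)n-o(n)$ as $n\to\infty$.*

*Proof.* *General case: upper bound.* Before termination, each step is useful with probability at least $1/p$, so $T$ is finite almost surely. For each leaf, apply Lemma 2 with failure probability $\delta/n$, marking the messages on the path from the root to that leaf. In each application, $I\le n-1$ and $I^*\le H$. With probability at least $1-\delta$, all these bounds hold together.

The last useful update is a message into some leaf. At the start of every step, one message on the path to that leaf is active. For this path, therefore, $W^*=T-(n-1)$, and the tail bound follows. Integrating it with $\varepsilon=1$ gives $\mathbb ET=O(n+p(H+\log n))$.

*General case: lower bound.* Clearly $T\ge n-1$. A given entry is removed with probability at most $2/p$ in each step, so a longest root-to-leaf path gives $\mathbb ET\ge pH/2$.

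For the logarithmic term, draw the queues of all messages in advance and reveal each at insertion. Let $R$ be the number of distinct queues used, and put $m=\min\{n-1,p\}$. Then $R\le m$ and $\mathbb ER\ge p(1-e^{-m/p})\ge m/2$.

Each of these $R$ queues must occur among the $2T$ sampled indices. Write $h_j=\sum_{i\le j}1/i$. The coupon collector formula and the fact that $h_j/j$ decreases give

$$2\,\mathbb ET\ge p\,\mathbb Eh_R\ge p\,\frac{\mathbb ER}m\,h_m\ge\frac p2\ln(m+1).$$

If $n\le p^2$, then $m+1\ge\sqrt n$, so $\mathbb ET=\Omega(p\log n)$. If $n>p^2$, then $p\ln n\le n$ and the first lower bound suffices.

*Layered case.* Again draw the queues in advance. Let $n_\ell$ be the size of block $\ell$. Let $t_\ell$ be the step at which blocks $1,\dots,\ell$ have all been updated, with $t_0=0$.

Messages in later blocks neither activate nor outrank messages in these blocks. So $t_1,\dots,t_\ell$ are determined by the queues of the first $\ell$ blocks and the samples up to the stopping time $t_\ell$. Conditionally on this information, the queues of block $\ell+1$ and all later samples are still independent and uniform.

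After step $t_\ell$, every message of block $\ell+1$ has been activated. Those not yet updated outrank all other present or future entries, so they evolve as a run without insertions. Compare this run with one that starts at the same time from the whole block. By monotonicity, $t_{\ell+1}-t_\ell$ is conditionally stochastically dominated by $S_{n_{\ell+1}}$.

Put $c=20p\ln(3p)$. Lemma 3 implies $\mathbb E\exp\bigl((S_k-k-c)/(18p)\bigr)\le2$. Conditioning on one block at a time gives

$$\mathbb E\exp\Bigl(\frac{T-(n-1)-Lc}{18p}\Bigr)\le2^L.$$

Jensen's and Markov's inequalities now give the two bounds, since $18\ln2\le7\ln(3p)$.

*Extremal case.* Take a star with $N=n-1$ leaves whose messages all have the same positive residual. When two different nonempty queues are sampled, serve the first one unless it is queue 1, in which case serve the second. While no queue is empty, queue 1 is served with probability $1/p^2$ and each other queue with probability $(p+1)/p^2$.

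Let $t=\lfloor(1-1/p)N\rfloor$. By the law of large numbers, the following hold with probability $1-o(1)$:

- Every queue starts with $N/p+o(N)$ entries.
- The first $t$ sampled pairs select queue 1 a total of $(1-1/p)N/p^2+o(N)$ times.
- They select each other queue $(1-p^{-2})N/p+o(N)$ times.

On this event no queue empties by step $t$, and queue 1 still holds at least $(1-1/p)N/p$ entries. Each further removal from it takes at least $p/2$ steps in expectation. Hence $\mathbb ET\ge t+(1-1/p)N/2-o(N)$, as claimed. ∎

**The adversarial model.** We next determine the exact power of the adversary considered in [1].

**Theorem 5.** *Let $n,q\ge2$ and $H\ge1$, and put $B=\binom{H+q-1}{q-1}$. Over all single-source instances with $n$ nodes and height at most $H$, and all $q$-relaxed schedulers, the maximum of $T$ is exactly*

$$n-1+(q-1)\bigl(\min\{n,B\}-1\bigr).$$

*It is attained with binary variables and strictly positive factors.*

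*Proof.* *Upper bound.* Split the execution into $n-1$ phases, each ending with a useful update. Priorities are constant within a phase, and the top message is active. By fairness, a phase has at most $q-1$ wasted steps. By the rank condition, it has none if at least $q$ messages are active.

Let $f_\ell$ be the number of active messages into nodes of depth $\ell$. A useful update at depth $\ell$ decreases $f_\ell$ and leaves $f_1,\dots,f_{\ell-1}$ unchanged. The vector $(f_1,\dots,f_H)$ thus decreases lexicographically, and different phases have different vectors. There are exactly $B-1$ nonzero vectors of $H$ nonnegative integers with sum at most $q-1$. So at most $\min\{n,B\}-1$ phases contain wasted steps.

*Lower bound.* We refine the nested-path construction of [1]. Let $R(0,s)$ be a single node. Let $R(h,s)$ consist of a root whose subtrees, from left to right, are $R(h-1,1),\dots,R(h-1,s)$. By induction, its number of nodes is

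$$1+\sum_{j=1}^s\binom{h-1+j}j=\binom{h+s}s.$$

If its downward messages are updated in preorder, at most $s$ are active at any time. Indeed, while the $j$th subtree is being processed, it contains at most $j$ active messages by induction, and $s-j$ messages from the root are waiting.

Start from $R(H,q-1)$, which has $B$ nodes. If $n\le B$, keep its first $n$ nodes in preorder. If $n>B$, attach $n-B$ new leaves to the root, to the left of its other children. In both cases, the preorder execution has $\min\{n,B\}-1$ phases with fewer than $q$ active messages.

To make preorder the priority order, choose numbers $b_v\in(0,1)$ that decrease strictly in preorder. Use the domain $\{-1,1\}$ and uniform initial messages. Give the root $r$ the factor $1+b_rx$ and every other node the factor $1$. For a node $u$ with child $v$, set

$$\psi_{uv}(x,y)=1+(b_v/b_u)\,xy.$$

Only messages leaving the root are active initially. On activation, the message into $v$ has lookahead value $(1+b_vy)/2$, so its residual is a fixed multiple of $b_v$.

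In a phase with fewer than $q$ active messages, the best inactive message has rank at most $q$. The scheduler returns it $q-1$ times and then returns the top message. In every other phase it returns the top message at once. This scheduler is $q$-relaxed and attains the bound. ∎

**Remark 6.** The term $Hq^2$ in the good case cannot be improved against this adversary. On $q-1$ paths of length $H$ joined at the root, the scheduler above wastes $(q-1)^2H$ updates. The layered bound of Theorem 4 therefore has to use properties of the Multiqueue.

A stronger fairness condition appears in [1, Section 3]: every entry is overtaken by lower-priority entries at most $q$ times. Under that condition, following the path to the last leaf bounds the waste by $qH$. Neither condition may be assumed for the Multiqueue in general. For $p\ge4$, the extremal case of Theorem 4 wastes $\Omega(n)$ updates at height one, whereas either model allows only $O(q^2)$.

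**Discussion.** By Theorem 5, the adversary can force the full $q(n-1)$ updates exactly when $n\le\binom{H+q-1}{q-1}$. This already holds for $H=q-1=\lceil\log_2n\rceil$. For fixed $q$, on the other hand, the waste is $O(H^{q-1})$ whatever the factors.

The Multiqueue behaves quite differently. With $\Theta(p)$ threads, the natural measure of parallel time is $T/p$, and its expectation is $\Theta(n/p+H+\log n)$ on every tree. On the bad instance of [1], which has height $O(\sqrt n)$, the Multiqueue makes at most $(3/2+o(1))n$ updates with high probability whenever $p=o(\sqrt n)$.

## 5 Several Sources and Graphs with Cycles

Lemma 2 places no condition on priorities, so it also applies when they change during the execution. Let $G$ be any graph with $M=2|E|$ messages and degrees at most $\Delta$, where $\Delta\ge2$. Initial entries have *depth* one. An entry inserted as a result of serving an entry of depth $d$ has depth $d+1$. A *source* is a node with an initially active outgoing message.

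We also consider decoding a parity check code on the binary erasure channel [10]. Here every message is either *erased* or *known*, and all start erased. The lookahead value of a variable-to-check message is known if the bit was received or some input is known. The lookahead value of a check-to-variable message is known if all its inputs are known.

**Theorem 7.** *Run residual belief propagation using a Multiqueue with $p\ge2$ queues. Let $0<\varepsilon\le1$ and $0<\delta<1$, and put*

$$\Lambda(D)=\frac{2p}\varepsilon\Bigl(D\ln\frac{6\Delta}\varepsilon+\ln\frac M\delta\Bigr).$$

*Each of the following holds with probability at least $1-\delta$.*

- ***Arbitrary models.*** *For all $t$ and $D$, if an entry of depth at most $D$ is present at the start of step $t$, then at most $(\frac12+\varepsilon)I_t+\Lambda(D)$ of the first $t$ steps are wasted. Here $I_t$ counts the insertions before step $t$.*

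- ***Trees with several sources.*** *On a tree with $n$ nodes, diameter $D$ and $k\ge1$ sources,*
$$T\le\Bigl(\frac32+\varepsilon\Bigr)kn+\frac{2p}\varepsilon\Bigl(D\ln\frac6\varepsilon+\ln\frac{kn}\delta\Bigr).$$

- ***Erasure decoding.*** *On any Tanner graph and erasure pattern for which synchronous decoding reaches its fixed point in $D$ rounds, $T\le(\frac32+\varepsilon)M+\Lambda(D)$.*

*Proof.* *Arbitrary models.* Associate with each entry the sequence of messages belonging to its ancestors and itself. An update of $\mu_{i\to j}$ affects only the lookahead values of messages $\mu_{j\to l}$ with $l\ne i$, so this sequence is a non-backtracking walk. Each entry is served at most once, and then creates at most one entry per message. By induction on depth, different entries have different walks.

There are at most $M(\Delta-1)^{d-1}$ non-backtracking walks of length $d$. For each one, mark the entries whose walks are prefixes of it, and apply Lemma 2 with failure probability $\delta/(M\Delta^d)$. These marks are known at insertion, and $I^*\le d$. Summed over all walks of all lengths, the failure probabilities total at most $\delta$.

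If an entry is present at the start of step $t$, then it or one of its ancestors is present at the start of each of the first $t$ steps. The bound for its walk gives the claim.

*Trees with several sources.* Now the walks of entries are simple paths starting at a source. There are at most $k(n-1)$ such paths, each of length at most $D$. Hence there are at most $kn$ insertions and at most $kn$ useful updates. Repeat the previous argument with failure probability $\delta/(kn)$ per path, and apply it to the last entry served.

*Erasure decoding.* The update rules are monotone, so each message is inserted at most once and never withdrawn. Every complete execution ends at the least fixed point, as does synchronous decoding. For a message $a$ known at this fixed point, let $\lambda(a)\le D$ be the synchronous round in which it becomes known. In the relaxed execution, suppose $a$ is inserted after step $s(a)$ and served at step $t(a)$, with $s(a)=0$ for initial entries.

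Let $a_1$ be the last message served. If $s(a_j)>0$, the lookahead value of $a_j$ is still erased at the start of step $s(a_j)$. Its inputs with smaller $\lambda$ suffice to make it known, so one of them is erased at that moment. Call this input $a_{j+1}$; it satisfies $t(a_{j+1})\ge s(a_j)$.

Since $\lambda$ decreases, this sequence reaches an initial entry within $D$ terms. The intervals $(s(a_j),t(a_j)]$ together cover all $T$ steps, and the reversed sequence is a non-backtracking walk. Take the same union bound over walks as in the first case, now marking every message on the walk. Since there are at most $M$ insertions and at most $M$ useful updates, the claim follows. ∎

## 6 Discussion

We have shown that the factor-$q$ slowdown on shallow trees found in [1] comes from the adversary and does not occur for the Multiqueue. On single-source trees, the adversarial worst case is now known exactly, and the expected cost of the Multiqueue is known up to a constant factor on each instance. As in [1], these bounds count updates in a sequential model and do not account for locks or stale reads.

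Two questions remain. First, a path forces $\Omega(pH)$ wasted updates in expectation, which leaves a factor of $\log p$ in the layered overhead. Second, our example for the coefficient $3/2$ breaks ties against one queue. We do not know the best coefficient when all priorities are distinct.

## A Emptying a single layer

We prove Lemma 3 by embedding the $k$ entries in a stationary Multiqueue with infinitely many entries. The stationary law is that of Walzer and Williams [12]. We need it for the full sequence of queue labels, so we include a short verification, in the style of the product form for order independent queues [4].

**The stationary word.** List infinitely many entries in decreasing priority, and record their queues as a word $\omega\in\{1,\dots,p\}^{\mathbb N}$. A step deletes the first letter equal to one of the two sampled indices. Let $c_l$ be the number of distinct letters among the first $l$, and put $\sigma(c)=1-(1-c/p)^2$. Position $l+1$ is then deleted with probability $\sigma(c_{l+1})-\sigma(c_l)$.

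Let $\mathbb P$ be the law of independent uniform letters, and define

$$g(\omega)=\prod_{l\ge1}\sigma(c_l)^{-1}.$$

Almost surely all but finitely many factors equal one. We claim that the measure $g\,d\mathbb P$ is invariant under a step.

Fix $\omega$ and a letter $i$, and let $\omega^{l,i}$ be $\omega$ with $i$ inserted after position $l\ge0$. Put $a_l=\sigma(c_l)$ and $b_l=\sigma(|\{\omega_1,\dots,\omega_l,i\}|)$. The density at $\omega$ after one step is the average over $i$ of

$$\sum_{l\ge0}(b_l-a_l)\,g(\omega^{l,i})=\sum_{l\ge0}(b_l-a_l)\prod_{j=1}^la_j^{-1}\prod_{j\ge l}b_j^{-1}.$$

Set $G_l=\prod_{j=1}^la_j^{-1}\prod_{j>l}b_j^{-1}$ for $l\ge0$, and $G_{-1}=0$. The $l$th summand equals $G_l-G_{l-1}$, and $G_l=g(\omega)$ for large $l$. The sum is therefore $g(\omega)$, proving invariance.

Let $u$ be the shortest prefix containing all $p$ letters. For $1\le j<p$, let $d_j$ be the number of positions strictly between the $j$th and $(j+1)$st first occurrences of a letter. Under $g\,d\mathbb P$, a given $u$ has weight proportional to $\prod_j(p\sigma(j))^{-d_j}$. The $j$th gap can be filled in $j^{d_j}$ ways, and $j/(p\sigma(j))=p/(2p-j)<1$. So the measure is finite. Its normalization $\nu$ has the following description:

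- The order of first occurrences is uniform.
- Independently of this order, the $d_j$ are independent geometric variables on $\{0,1,\dots\}$, with means $m_j=p/(p-j)$.
- The letters in the $j$th gap are independent and uniform among the first $j$ letters to occur.
- The letters after $u$ are independent and uniform, and independent of $u$.

**Clearing the prefix.** We use $\mathbb Es^{d_j}=(1-(s-1)m_j)^{-1}$, the inequality $(1-y)^{-1}\le e^{2y}$ for $0\le y\le1/2$, and $e^{h_{p-1}}\le ep$.

Since $|u|=p+\sum_jd_j$, the choice $s=1+1/(2p)$ gives $\mathbb Es^{|u|}\le e^{1/2}e^{h_{p-1}}\le5p$. As $\ln s\ge1/(3p)$,

$$\Pr[|u|>y]\le5p\,e^{-y/(3p)}.\tag{1}$$

Let $Q_i$ count the occurrences of $i$ in $u$. Take $\eta=1/4$ in Section 3, so that $z=5/4$ and $\beta=1+2/(5p)$. Given the order of first occurrences and the gap lengths, each letter in the $j$th gap equals $i$ with probability at most $1/j$. Since $m_j/j=1/j+1/(p-j)\le2$,

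$$\mathbb Ez^{Q_i}\le z\prod_{j=1}^{p-1}\Bigl(1-\frac{m_j}{4j}\Bigr)^{-1}\le z\,e^{h_{p-1}}\le4p.$$

The entries of $u$ outrank all others, so they evolve as a Multiqueue containing only them. Removing them takes $|u|+U$ steps, where $U$ counts the wasted steps of that smaller Multiqueue. We have $U=\max_iU_i$, where $U_i$ counts its wasted steps before queue $i$ empties. Iterating the first inequality of Lemma 1 up to that time gives $\mathbb E\beta^{U_i}\le\mathbb Ez^{Q_i}$. As $\ln\beta\ge1/(3p)$,

$$\Pr[U>y]\le4p^2e^{-y/(3p)}.\tag{2}$$

*Proof of Lemma 3.* Start from a word with law $\nu$. Identify the $k$ entries of the lemma with the $k$ positions following $u$; their queues are independent and uniform. Let $K$ consist of these entries together with $u$. Entries after $K$ do not affect it. By monotonicity, $S_k$ is at most the time needed to remove $K$, when both runs use the same samples.

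Fix an integer $y\ge0$. After $k+y$ steps, the word again has law $\nu$. Let $u'$ and $U'$ be the prefix and waste count defined from this word, so that (1) and (2) apply to them.

Suppose $|u|\le y$ and some entry of $K$ remains at this time. Every step deletes an entry and $k+y\ge|K|$, so some entry outside $K$ has been deleted. Its queue contains no remaining entry of $K$. The first occurrence of that queue in the current word therefore comes after all remaining entries of $K$, and so these all lie in $u'$. They are removed within $|u'|+U'$ further steps. It follows that

$$\Pr[S_k>k+3y]\le\Pr[|u|>y]+\Pr[|u'|>y]+\Pr[U'>y]\le9p^2e^{-y/(3p)}.$$

Choose $y=\lceil3p(x+2\ln(3p))\rceil$. The right-hand side is then at most $e^{-x}$, and $3y\le9px+20p\ln(3p)$. ∎
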